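\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\title{Risk and Generalization Bounds for Expectile Aggregation\\via Elementary Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network can summarize a neighborhood by an expectile instead of a mean. Zhu and Lan (2026) showed that, in a heterophilic Gaussian model, the resulting nearest-center classifier is exponentially more accurate than every classifier based on the mean. We prove this theorem in about a page, under the original hypothesis and with closed-form constants. The proof uses one Gaussian derivative, one Chernoff bound and a pointwise bound on a density. We also give short proofs of their other three theorems, which concern weakly informative neighborhoods and transductive generalization. The generalization bound is obtained without passing through Rademacher complexity, which removes one of its terms and improves it for unbalanced splits.
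\end{abstract}

\noindent\textbf{Keywords:} Expectile Aggregation; Graph Neural Networks; Classification Risk; Transductive Generalization; Chaining

\section{Introduction}

A message-passing network represents a node by a statistic of the messages in its neighborhood, most often their mean. Such a statistic can be useful even when adjacent nodes tend to have different labels \citep{ma2022}, although on common benchmarks a single neighbor says little about a node's label \citep{platonov2023}. If the classes differ mainly in the spread of their messages, the mean is poorly suited to telling them apart.

Expectiles \citep{newey1987} respond to spread as well as location. \citet{zhu2026} use them as the aggregation rule of a network called ExpectileGCN and prove four theorems. Theorems 1 and 2 bound its transductive Rademacher complexity and its generalization gap. Theorem 3 shows that an expectile classifier beats the best mean-based classifier by a factor exponential in the neighborhood size. Theorem 4 shows that a strict advantage remains when each neighbor becomes uninformative.

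We regard Theorem 3 as the main result, since it gives the quantitative case for the method. The source does not single one out, so we prove all four and keep their numbering. Throughout, we work with the equation that defines the expectile and never differentiate its solution. Each question then concerns a weighted sum of Lipschitz functions of the messages.

\subsection{Related works}

The models, the hypotheses and the four results are due to \citet{zhu2026}, and we know of no other proofs. Their proofs are in a separate supplement that was not available to us. Our comparison therefore rests on their main text. It shows that Theorem 1 draws on supplementary lemmas numbered up to at least S13, and that Theorem 2 is deduced from Theorem 1. We cannot exclude overlap in individual steps, nor compare the values of constants defined only in the supplement. We use none of their results.

Turning an event about a monotone estimating equation into an event about a sum goes back to \citet{huber1964}. \citet{holzmann2016} develop the limit theory of sample expectiles. \citet{prashanth2022} and \citet{ramaswamy2025} prove concentration bounds for the related shortfall risk, the latter by applying a sub-Gaussian bound to the estimating equation, as we do. Symmetrization with an independent copy is standard \citep{boucheron2013}, as is comparing statistics by their slopes under local alternatives \citep[Chapter 14]{vdv1998}.

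Transductive Rademacher complexity is due to \citet{elyaniv2009}, whose risk bound has the form of the source's Theorem 2. \citet{tang2023} apply it to graph networks, and \citet{tolstikhin2015} develop an alternative based directly on sampling without replacement. Our Lemma~\ref{lem:chain} is the chaining argument of \citet{dudley1967}. Our Lemma~\ref{lem:swap} is the partition inequality of \citet{elyaniv2009}, in moment generating form, with the proof of \citet{cortes2009}.

\subsection{Contributions}

The proof of Theorem~\ref{thm:fixed} is in Appendix~\ref{app:fixed} and is independent of the other proofs. It separates the class centers by comparing two Gaussian components at a single point. One symmetrization then handles the random neighbor labels, the Gaussian noise and the self-message together. The proof of Theorem~\ref{thm:local} obtains the limits of the centers and of the statistic from a single expansion.

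Theorems~\ref{thm:rad} and~\ref{thm:gen} follow from one stability estimate and two short lemmas. Chaining is applied to the train--test gap itself. This avoids a ghost sample, a contraction inequality for Rademacher averages, and the comparison of a random partition with independent signs. Both bounds are smaller than the original ones, and the bounded-degree assumption is not needed.

Beyond elementary inequalities, we use Lyapunov's central limit theorem, P\'olya's theorem (distribution functions with a continuous limit converge uniformly) and Hoeffding's lemma (a centered variable $U$ confined to an interval of length $b$ has $\E e^U\le e^{b^2/8}$).

\noindent\textbf{Outline.} Section~\ref{sec:model} defines the aggregation rule and the network. Section~\ref{sec:theory} states the assumptions and theorems, and Section~\ref{sec:con} concludes. The appendix contains all proofs.

\section{Expectile Aggregation and ExpectileGCN}\label{sec:model}

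\subsection{Notation}

There are $K$ classes. Node $i$ has features $\mathbf x_i\in\mathbb R^q$ and aggregation weights $\tilde A_{ij}\ge0$ with $\sum_j\tilde A_{ij}=1$. The norm $\|\cdot\|$ is Euclidean, and $\varphi$ and $\Phi$ are the standard normal density and distribution function.

\subsection{Expectile Aggregation}

For $\tau\in(0,1)$, let $\psi$ be any positive multiple of the function equal to $\tau x$ for $x\ge0$ and $(1-\tau)x$ for $x<0$. The expectile $r_\tau(F)$ of a law $F$ with finite mean is the zero of the continuous, strictly decreasing function $r\mapsto\int\psi(z-r)\,dF(z)$. The empirical expectile $\widehat r_{\tau,d}$ of $Z_0,\dots,Z_{d-1}$ therefore satisfies
\begin{equation}\label{eq:sign}
\widehat r_{\tau,d}\le r\iff\sum_j\psi(Z_j-r)\le0,
\qquad
\widehat r_{\tau,d}\ge r\iff\sum_j\psi(Z_j-r)\ge0 .
\end{equation}
At $\tau=\frac12$ it is the sample mean $\overline Z_d$.

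\subsection{ExpectileGCN}

Fix $s>0$. The sigmoid-smoothed weight of \citet{zhu2026} can be written as $w_\tau(x)=\frac12+(\tau-\frac12)\tanh(sx/2)$. Given scalar messages $z=(z_j)$, node $i$ outputs the fixed point of
\[
T_{\tau,z}(r)=\frac{\sum_j\tilde A_{ij}\,w_\tau(z_j-r)\,z_j}{\sum_j\tilde A_{ij}\,w_\tau(z_j-r)}.
\]
A fixed point exists because $T_{\tau,z}$ is continuous with values in $[\min z_j,\max z_j]$.

The first layer uses level $\tau^{(1)}$ and the messages $\mathbf x_j^\top\mathbf w^{(1)}_k$, $k\le q_1$, to produce $\mathbf r_i^{(1)}\in\mathbb R^{q_1}$. The second uses level $\tau^{(2)}$ and the messages $\mathrm{ReLU}(\mathbf r_j^{(1)})^\top\mathbf w_k^{(2)}$, $k\le K$, to produce the logits $\mathbf r_i^{(2)}\in\mathbb R^K$. The weights and levels form a vector $\theta\in\Theta\subset\mathbb R^p$, where $p=q_1(q+K)+2$. The loss of logits $\mathbf z$ at label $y$ is $g(\mathbf z,y)=\ln\sum_ke^{z_k}-z_y$.

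\section{Theoretical Analysis}\label{sec:theory}

\subsection{Definitions and Assumptions}

Fix $n=m+u$ nodes with labels $y_i$, and let $f_\theta=(g(\mathbf r_i^{(2)}(\theta),y_i))_{i\le n}$ be their loss vector. A uniformly random set of $m$ of these nodes is used for training and the other $u$ for testing. The two average losses are $\widehat{\mathcal L}_m(\theta)$ and $\widehat{\mathcal L}_u(\theta)$. Put
\[
Q=\frac1m+\frac1u,\qquad
S=\frac{n}{n-\frac12}\cdot\frac{\max\{m,u\}}{\max\{m,u\}-\frac12}.
\]
The transductive Rademacher complexity is $\mathfrak R^{\rm tr}=Q\,\E\sup_{\theta\in\Theta}\langle X,f_\theta\rangle$. Here the $X_i$ are independent, equal to each of $\pm1$ with probability $p_0=mu/n^2$, and zero otherwise.

\begin{assumption}[Boundedness]\label{as:bound}
All features satisfy $\|\mathbf x_i\|\le C_x$. On $\Theta$, all weight vectors have norm at most $C_w$, and both levels lie in $[\epsilon_\tau,1-\epsilon_\tau]$. Here $C_x,C_w>0$ and $0<\epsilon_\tau\le\frac12$.
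\end{assumption}

\begin{assumption}[Contraction]\label{as:contr}
For some $\kappa\in(0,1)$, every map $T_{\tau,z}$ arising from some $\theta\in\Theta$ is $(1-\kappa)$-Lipschitz on $\mathbb R$, or just on an interval containing all fixed points of its layer.
\end{assumption}

These cover Assumptions 1, 2 and 4 of the source, and they make the fixed points unique. Define
\[
C_r=\max\{\sqrt{q_1}C_xC_w,\ \sqrt{Kq_1}C_xC_w^2\},\qquad
C_{\rm params}=\sqrt{C_w^2(q_1+K)+2(1-\epsilon_\tau)^2},
\]
so that $\|\theta\|\le C_{\rm params}$ on $\Theta$.

\begin{proposition}[Stability]\label{prop:stab}
Under Assumptions~\ref{as:bound} and~\ref{as:contr}, $\|\mathbf r_i^{(2)}(\theta)\|\le C_r$, and there is a finite $L>0$ with
\begin{equation}\label{eq:lip}
\|\mathbf r_i^{(2)}(\theta)-\mathbf r_i^{(2)}(\theta')\|\le L\|\theta-\theta'\|
\quad\text{for all $i$ and all }\theta,\theta'\in\Theta.
\end{equation}
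One may take $L=\sqrt{Kq_1}\,C_xC_w(1+C_w)\Lambda(1+\Lambda)$, where $\Lambda=2/(\kappa\epsilon_\tau)$.
\end{proposition}

\subsection{Generalization Analysis}

Let $L>0$ be \emph{any} constant satisfying \eqref{eq:lip}, so that the source's uniform logit Lipschitz constant is allowed. Set
\[
\Gamma=\ln2+\ln\Bigl(1+\frac{4LC_{\rm params}}{C_r}\Bigr),\qquad
C_\ell=\ln\bigl(1+(K-1)e^{2C_r}\bigr).
\]

\begin{theorem}\label{thm:rad}
Under Assumptions~\ref{as:bound} and~\ref{as:contr}, $\ \mathfrak R^{\rm tr}\le2\sqrt2\,C_rQ\sqrt{np\Gamma}$.
\end{theorem}

The original bound has $8$ in place of $2\sqrt2$, and $1$ in place of the term $\ln2$ in $\Gamma$.

\begin{theorem}\label{thm:gen}
Under Assumptions~\ref{as:bound} and~\ref{as:contr}, for each $\delta\in(0,1)$, with probability at least $1-\delta$ all $\theta\in\Theta$ satisfy
\[
\widehat{\mathcal L}_u(\theta)\le\widehat{\mathcal L}_m(\theta)+4C_r\sqrt{SQp\Gamma}+C_\ell\sqrt{\frac{SQ}2\ln\frac1\delta}.
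\]
\end{theorem}

Since $S\le\frac83$ and $nQ\ge4$, we have $4\sqrt{SQ}\le8Q\sqrt n$. The complexity term is thus below the original one. The original statement also has $\ln(2/\delta)$ for $\ln(1/\delta)$ and an additional positive term of order $C_\ell Q\sqrt{\min\{m,u\}}$, so it follows from Theorem~\ref{thm:gen}. The gain is largest when labels are scarce: for fixed $m$ and $u\to\infty$, the factor $Q\sqrt n$ diverges while $\sqrt{SQ}\to m^{-1/2}$.

\subsection{Neighborhood Informativeness and Aggregation Risk}

Let the label $Y$ be uniform on $K\ge3$ classes, and let $G_b=\mathcal N(\mu_b,\sigma_b^2)$. We condition throughout on the aggregation size $d$. Given $Y=y$, the messages are independent, with self-message $Z_0\sim G_y$ and $Z_1,\dots,Z_{d-1}\sim\sum_bH_{yb}G_b$. Their average law and its expectile are
\[
\widetilde F_{y,d}=\frac1dG_y+\frac{d-1}d\sum_bH_{yb}G_b,\qquad c_y=r_\tau(\widetilde F_{y,d}).
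\]
The nearest-center classifier returns the label whose center $c_y$ is closest to $\widehat r_{\tau,d}$, with a fixed rule choosing from any set of tied labels. Its error probability is $R_\tau(d)$. The smallest error probability of any measurable classifier based on $\overline Z_d$ is $R^*_{\rm mean}(d)$.

\subsubsection{Fixed Neighborhood Information}

Let $\tau\in(\frac12,1)$, $H_{yy}=\eta$, and $H_{yb}=\frac{1-\eta}{K-1}$ for $b\ne y$. For a reference location $\mu_0$, write
\begin{gather*}
\varepsilon=\max_b|\mu_b-\mu_0|,\qquad
\delta_\sigma=\min_{b<K}(\sigma_{b+1}-\sigma_b),\qquad
\rho=\frac{\sigma_K}{\sigma_1},\\
t_\tau=r_\tau(\mathcal N(0,1))>0,\qquad
q_H=\frac{1-K\eta}{K-1},\qquad
q_{H,d}=\frac{(d-1)q_H-1}{d}.
\end{gather*}

\begin{assumption}[Scale separation; Assumption 5 of the source]\label{as:fixed}
We have $0\le\eta<\frac1K$, $0<\sigma_1<\dots<\sigma_K$, and $(d_0-1)q_H>1$ for a fixed $d_0\ge2$. In addition,
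\[
\varepsilon<\min\Bigl\{\frac{\sigma_1}2,\
\frac{(1-\tau)(2\tau-1)\varphi(\rho t_\tau)}{2\sqrt5\,\tau^2\rho}\,q_{H,d_0}\delta_\sigma\Bigr\}.
\]
\end{assumption}

To state the constants, put
\[
\omega=\frac{1-\tau}\tau,\qquad
M=(1-\omega)\varphi(\rho t_\tau)\delta_\sigma,\qquad
\Delta=q_{H,d_0}(M-2\varepsilon).
\]

\begin{theorem}[Finite neighborhoods]\label{thm:fixed}
Under Assumption~\ref{as:fixed}, the constants
\[
\gamma=\frac{\omega^2\Delta^2}{24\sigma_K^2}-\frac{\varepsilon^2}{2\sigma_1^2},\qquad
B_K=\ln\frac{K\rho\sqrt{2\pi e}}{K-1}
\]
are positive, and for every integer $d\ge d_0$,
\begin{equation}\label{eq:ratio}
\frac{R_\tau(d)}{R^*_{\rm mean}(d)}\le\exp\Bigl\{-\gamma d+\frac\varepsilon{\sigma_1}\sqrt d+B_K\Bigr\}.
\end{equation}
Hence $R_\tau(d)<R^*_{\rm mean}(d)$ as soon as $2\gamma\sqrt d>\varepsilon/\sigma_1+\sqrt{(\varepsilon/\sigma_1)^2+4\gamma B_K}$.
\end{theorem}

The two terms of $\gamma$ have separate origins. The centers are at least $\Delta$ apart, which gives the first. Any advantage that the mean draws from unequal locations is limited by the second.

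\subsubsection{Weak Neighborhood Information}

Now let $H_{yb}=\frac1K-a_ya_b/\sqrt d$ for large $d$, where $a_1<\dots<a_K$ are fixed, nonzero and sum to zero. Write $\E_0$ and $\Var_0$ for moments under $F_0=\frac1K\sum_bG_b$, and set
\[
m_0=\E_0Z,\qquad
\alpha_b=\int|z-m_0|\,dG_b(z),\qquad
\beta_0=\frac{\E_0[(Z-m_0)|Z-m_0|]}{\Var_0Z}.
\]

\begin{assumption}[Amplitude information; Assumption 6 of the source]\label{as:local}
Every $\sigma_b$ is positive, and $\sum_ba_b(\alpha_b-\beta_0\mu_b)\ne0$.
\end{assumption}

\begin{theorem}[Local alternatives]\label{thm:local}
Under Assumption~\ref{as:local}, $\lim_{d\to\infty}R_\tau(d)$ exists for every $\tau\in(0,1)$. For all $\tau$ sufficiently close to $\frac12$ on a suitable side,
\[
\lim_{d\to\infty}\{R_{1/2}(d)-R_\tau(d)\}>0.
\]
\end{theorem}

Here $R_{1/2}(d)$ is the risk of mean aggregation under the same nearest-center rule. The limits are given by \eqref{eq:limit} below.

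\section{Conclusion}\label{sec:con}

The risk advantage of expectile aggregation follows from the monotonicity of its defining equation and elementary Gaussian estimates. The generalization bounds need only bounded logits that are Lipschitz in the parameters, so their proofs apply to any architecture with those two properties. We have not tried to find the sharp exponent in \eqref{eq:ratio}. It would also be of interest to allow dependence among the neighboring messages.

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:stab}}

A fixed point is a convex combination of its messages. First-layer messages are bounded by $C_xC_w$, so $\|\mathbf r_j^{(1)}\|\le\sqrt{q_1}C_xC_w$. Second-layer messages are then bounded by $\sqrt{q_1}C_xC_w^2$, so $\|\mathbf r_i^{(2)}\|\le C_r$.

Put $\chi_\tau(x)=xw_\tau(x)$. With $y=sx/2$,
\[
|\partial_x\chi_\tau|=\bigl|\tfrac12+(\tau-\tfrac12)(\tanh y+y\operatorname{sech}^2y)\bigr|\le2,
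\qquad|\partial_\tau\chi_\tau|\le|x|.
\]
Let $r$ and $r'$ be the fixed points for $(\tau,z)$ and $(\tau',z')$, where all $|z'_j|\le B$. Then $\sum_j\tilde A_{ij}\chi_{\tau'}(z'_j-r')=0$ and $|z_j'-r'|\le2B$. Contraction and the bound $w_\tau\ge\epsilon_\tau$ give
\[
\kappa|r-r'|\le|T_{\tau,z}(r')-r'|
\le\frac1{\epsilon_\tau}\Bigl|\sum_j\tilde A_{ij}\bigl\{\chi_\tau(z_j-r')-\chi_{\tau'}(z_j'-r')\bigr\}\Bigr|.
\]
Therefore $|r-r'|\le\Lambda(\max_j|z_j-z'_j|+B|\tau-\tau'|)$.

Write $t=\|\theta-\theta'\|$. By this inequality, each first-layer coordinate moves by at most $\Lambda C_x(1+C_w)t$. Each second-layer message thus moves by at most $\sqrt{q_1}C_xC_w\{\Lambda(1+C_w)+1\}t$. A second application, with $B=\sqrt{q_1}C_xC_w^2$, shows that each logit moves by at most $\sqrt{q_1}C_xC_w(1+C_w)\Lambda(1+\Lambda)t$. \qed

\section{Proofs of Theorems~\ref{thm:rad} and~\ref{thm:gen}}

The gradient of $g(\cdot,y)$ is $\mathrm{softmax}(\mathbf z)-\mathbf e_y$, whose norm is at most $\sqrt2$. Let $f_*$ be the loss vector of zero logits. Then
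\begin{equation}\label{eq:loss}
\|f_\theta-f_{\theta'}\|_\infty\le\sqrt2L\|\theta-\theta'\|,\qquad
\|f_\theta-f_*\|_\infty\le\sqrt2C_r,\qquad
f_\theta\in[0,C_\ell]^n.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $X$ be a bounded, centered random vector with $\E e^{\langle X,v\rangle}\le e^{A\|v\|_\infty^2/4}$ for all $v\in\mathbb R^n$. Then $\E\sup_\theta\langle X,f_\theta\rangle\le2C_r\sqrt{2Ap\Gamma}$.
\end{lemma}

\begin{proof}
For $k\ge1$, let $N_k$ be a maximal subset of $\Theta$ with pairwise distances exceeding $2^{-k}C_r/L$. Comparing volumes gives
\[
\ln|N_k|\le p\ln(1+2^{k+1}LC_{\rm params}/C_r)\le p\{\Gamma+(k-2)\ln2\}.
\]
For $\theta\in N_1$, define its link to be $f_\theta-f_*$. For $\theta\in N_k$ with $k\ge2$, define it to be $f_\theta-f_{\theta'}$, where $\theta'$ is a nearest point of $N_{k-1}$. By maximality and \eqref{eq:loss}, a link $v$ at level $k$ has $\|v\|_\infty\le2^{1-k}\sqrt2C_r$. Hence $\E e^{\lambda\langle X,v\rangle}\le e^{\lambda^2b_k^2/2}$ with $b_k=2^{1-k}C_r\sqrt A$. By Jensen's inequality, the maximum of $\langle X,v\rangle$ over these links has expectation at most
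\[
\inf_{\lambda>0}\Bigl\{\frac{\ln|N_k|}\lambda+\frac{\lambda b_k^2}2\Bigr\}=b_k\sqrt{2\ln|N_k|}.
\]
Every $f_\theta-f_*$ is a sum of one link from each of the first $k$ levels, up to a uniform error $O(2^{-k})$. Also $\E\langle X,f_*\rangle=0$. Thus
\[
\E\sup_\theta\langle X,f_\theta\rangle
\le2C_r\sqrt{2Ap}\,\sum_{k\ge1}2^{-k}\sqrt{\Gamma+(k-2)\ln2}
\le2C_r\sqrt{2Ap\Gamma},
\]
by concavity of the square root, since $\sum2^{-k}=1$ and $\sum2^{-k}(k-2)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
Since $p_0\le\frac14$,
\[
\E e^{X_iv_i}=1+2p_0(\cosh v_i-1)\le\cosh^2(v_i/2)\le e^{v_i^2/4}.
\]
Apply Lemma~\ref{lem:chain} with $A=n$.
\end{proof}

\begin{lemma}\label{lem:swap}
Suppose a function $U$ of the partition changes by at most $QB$ when a training node and a test node are exchanged. Then $\E e^{U-\E U}\le e^{SQB^2/8}$.
\end{lemma}

\begin{proof}
By symmetry assume $m\le u$, and draw the training nodes one at a time. Fix the first $i-1$ draws and two candidates $a,b$ for the next. Transposing $a$ and $b$ matches the completions of the first choice with those of the second. It changes the partition only if $b$ ends up in the test set, which has probability $u/(n-i)$. So the $i$th Doob martingale difference of $U$ lies, conditionally, in an interval of length $QBu/(n-i)$. Apply Hoeffding's lemma to each difference, and note that
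\[
Q^2u^2\sum_{j=u}^{n-1}\frac1{j^2}\le Q^2u^2\Bigl(\frac1{u-\frac12}-\frac1{n-\frac12}\Bigr)=SQ.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Now let $X_i=1/u$ on test nodes and $X_i=-1/m$ on training nodes. Then $X$ is centered and $\langle X,f_\theta\rangle=\widehat{\mathcal L}_u(\theta)-\widehat{\mathcal L}_m(\theta)$. Exchanging $i$ and $j$ changes $\langle X,v\rangle$ by $Q|v_i-v_j|\le2Q\|v\|_\infty$. By Lemma~\ref{lem:swap}, Lemma~\ref{lem:chain} applies with $A=2SQ$. Hence $U=\sup_\theta\langle X,f_\theta\rangle$ satisfies $\E U\le4C_r\sqrt{SQp\Gamma}$.

An exchange changes $U$ by at most $QC_\ell$. Lemma~\ref{lem:swap}, applied to multiples of $U$, and Chernoff's bound give $\Pr\{U-\E U>t\}\le\exp\{-2t^2/(SQC_\ell^2)\}$ for $t>0$. Set the right side equal to $\delta$.
\end{proof}

\section{Proofs of the Classification Risk Results}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

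Translate so that $\mu_0=0$. Take $\psi(x)=\max\{x,\omega x\}$, whose slopes are $\omega<1$ and $1$.

\paragraph{The constants are positive.}
The sequence $q_{H,d}$ increases with $d$, and $0<q_{H,d_0}\le q_H\le\frac12$. Assumption~\ref{as:fixed} says that $\omega q_{H,d_0}M>2\sqrt5\rho\varepsilon$. Hence
\[
\omega\Delta>2\sqrt5\rho\varepsilon-\varepsilon\ge(2\sqrt5-1)\rho\varepsilon\ge\sqrt{12}\,\rho\varepsilon,
\]
because $(2\sqrt5-1)^2=21-\sqrt{80}>12$. This gives $\Delta>0$ and $\gamma>0$. Clearly $B_K>0$.

\paragraph{The centers are at least $\Delta$ apart.}
Let $I_b(r)=\int\psi(z-r)\,dG_b(z)$ and $\Psi_y(r)=\int\psi(z-r)\,d\widetilde F_{y,d}(z)$. These functions have slopes in $[-1,-\omega]$. The mixture $\widetilde F_{y,d}$ gives a common weight to the $G_b$ with $b\neq y$, and $q_{H,d}$ less than that to $G_y$. So
\begin{equation}\label{eq:diff}
\Psi_k-\Psi_{k+1}=q_{H,d}\,(I_{k+1}-I_k).
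\end{equation}
The zero of $I_b$ is $\mu_b+\sigma_bt_\tau$, which lies in $[-\varepsilon,\varepsilon+\sigma_Kt_\tau]$. Each $\Psi_y$ is an average of the $I_b$, so its zero $c_y$ lies in the same interval.

Put $r=c_{k+1}$ and $\mu=\min\{r,\varepsilon\}$. Then $|\mu|\le\varepsilon$ and $0\le r-\mu\le\sigma_Kt_\tau$. For standard normal $\xi$, let $f(\sigma)=\E\psi(\mu-r+\sigma\xi)$. For $\sigma\ge\sigma_1$,
\[
f'(\sigma)=(1-\omega)\,\E\bigl[\xi\,\mathbf 1\{\sigma\xi>r-\mu\}\bigr]
=(1-\omega)\,\varphi\Bigl(\frac{r-\mu}\sigma\Bigr)\ge(1-\omega)\varphi(\rho t_\tau).
\]
Since $\psi$ is increasing and $1$-Lipschitz,
\[
I_{k+1}(r)\ge f(\sigma_{k+1})-(\varepsilon+\mu),\qquad I_k(r)\le f(\sigma_k)+(\varepsilon-\mu).
\]
Thus $I_{k+1}(r)-I_k(r)\ge M-2\varepsilon$, and \eqref{eq:diff} yields $\Psi_k(c_{k+1})\ge\Delta$. As $\Psi_k$ is decreasing and $1$-Lipschitz, $c_k-c_{k+1}\ge\Delta$.

\paragraph{Upper bound for the expectile.}
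Let $Z,Z'$ be independent draws from any mixture of the $G_b$. Given their components, $Z-Z'$ is normal with mean at most $2\varepsilon$ in absolute value and variance at most $2\sigma_K^2$. Put $W=\psi(Z-r)$ and $W'=\psi(Z'-r)$ for any fixed $r$. Jensen's inequality, symmetry and $|W-W'|\le|Z-Z'|$ give, for all real $\lambda$,
\[
\E e^{\lambda(W-\E W)}\le\E\cosh\lambda(W-W')\le\E\cosh\lambda(Z-Z')
\le\cosh(2\lambda\varepsilon)\,e^{\lambda^2\sigma_K^2}\le e^{3\lambda^2\sigma_K^2/2}.
\]
The last step uses $\cosh x\le e^{x^2/2}$ and $2\varepsilon\le\sigma_K$. This bound covers the self-message as well as the neighbors. By Chernoff's bound, given $Y=y$, the average $\frac1d\sum_j\psi(Z_j-r)$ deviates from its mean $\Psi_y(r)$ by at least $a>0$ in a specified direction with probability at most $e^{-da^2/(6\sigma_K^2)}$.

An error requires $|\widehat r_{\tau,d}-c_y|\ge\Delta/2$. We have $\Psi_y(c_y+\Delta/2)\le-\omega\Delta/2$ and $\Psi_y(c_y-\Delta/2)\ge\omega\Delta/2$. By \eqref{eq:sign}, an error therefore forces a deviation of size $a=\omega\Delta/2$ at one of these two points. Hence
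\begin{equation}\label{eq:upper}
R_\tau(d)\le2\exp\Bigl\{-\frac{\omega^2\Delta^2d}{24\sigma_K^2}\Bigr\}.
\end{equation}

\paragraph{Lower bound for the mean.}
Given the components of all $d$ messages, $\overline Z_d$ is normal with mean in $[-\varepsilon,\varepsilon]$ and variance in $[\sigma_1^2/d,\sigma_K^2/d]$. Under every class, its density on the interval $|z|\le\sigma_1/\sqrt d$ is therefore at least $(\sqrt d/\sigma_K)\,\varphi(1+\varepsilon\sqrt d/\sigma_1)$. At each such $z$, any classifier is wrong for $K-1$ of the $K$ classes. Integrating over the interval gives
\begin{equation}\label{eq:lower}
R^*_{\rm mean}(d)\ge\frac{2(K-1)}{K\rho}\,\varphi\Bigl(1+\frac{\varepsilon\sqrt d}{\sigma_1}\Bigr)
=2\exp\Bigl\{-B_K-\frac{\varepsilon\sqrt d}{\sigma_1}-\frac{\varepsilon^2d}{2\sigma_1^2}\Bigr\}.
\end{equation}

Dividing \eqref{eq:upper} by \eqref{eq:lower} proves \eqref{eq:ratio}. Its exponent is a quadratic in $\sqrt d$, negative beyond the stated root. \qed

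\subsection{Proof of Theorem~\ref{thm:local}}

Take $\psi(x)=x+h|x|$ with $h=2\tau-1$. Let $r_h=r_\tau(F_0)$, and let $\nu=\sum_ba_bG_b$, a signed measure of total mass zero. Define
\[
\lambda=\E_0\psi'(Z-r_h)>0,\qquad
v^2=\Var_0\psi(Z-r_h)>0,\qquad
J(h)=\frac1v\int\psi(z-r_h)\,d\nu(z).
\]

\paragraph{The limiting risk.}
Fix $h$ and $x$, and put $r_d(x)=r_h+vx/(\lambda\sqrt d)$. The mixture weights of $\widetilde F_{y,d}$ are those of $F_0-a_y\nu/\sqrt d$, up to $O(1/d)$. Hence
\begin{equation}\label{eq:expand}
\frac{\sqrt d}v\int\psi(z-r_d(x))\,d\widetilde F_{y,d}(z)\longrightarrow-x-a_yJ(h).
\end{equation}
The left side decreases in $x$, so its zero converges to $-a_yJ(h)$. This zero is the position of the center $c_y$ on the $x$-scale.

Given $Y=y$, the left side of \eqref{eq:expand} is also the mean of $(v\sqrt d)^{-1}\sum_j\psi(Z_j-r_d(x))$. The summands are independent, their third absolute moments are uniformly bounded, and their average variance tends to $v^2$. Lyapunov's theorem and \eqref{eq:sign} give
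\[
\Pr\{\widehat r_{\tau,d}\le r_d(x)\mid Y=y\}\longrightarrow\Phi(x+a_yJ(h)),
\]
uniformly in $x$ by P\'olya's theorem. On the $x$-scale, the statistic is thus asymptotically normal with unit variance around its class center.

If $J(h)\ne0$, the limiting centers are distinct and the decision boundaries converge to the midpoints between them. Each boundary is crossed from two sides, so
\begin{equation}\label{eq:limit}
\lim_{d\to\infty}R_\tau(d)=\frac2K\sum_{k=1}^{K-1}\Phi\Bigl(-\frac{a_{k+1}-a_k}2\,|J(h)|\Bigr).
\end{equation}
If $J(h)=0$, all classes have the same limit law. Up to finitely many points, the decision regions are intervals, possibly empty, that partition the line. By uniform convergence, the $K$ probabilities of correct classification sum to $1+o(1)$. The risk tends to $1-1/K$, so \eqref{eq:limit} holds in this case too.

\paragraph{Improving on the mean.}
The defining equation of $r_h$ reads $r_h-m_0=h\,\E_0|Z-r_h|$. It gives $|r_h-m_0|\le|h|(\E_0|Z-m_0|+|r_h-m_0|)$, so $r_h-m_0=O(h)$ as $h\to0$. Uniformly in $z$, therefore,
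\[
\psi(z-r_h)=z+h|z-m_0|-r_h+O(h^2).
\]
The constant $r_h$ affects neither the variance nor the integral against $\nu$. Consequently
\[
J(h)=\frac{\sum_ba_b(\mu_b+h\alpha_b)+O(h^2)}{\sqrt{\Var_0Z\,\{1+2h\beta_0+O(h^2)\}}}
=J(0)+h\,\frac{\sum_ba_b(\alpha_b-\beta_0\mu_b)}{\sqrt{\Var_0Z}}+O(h^2).
\]
The coefficient of $h$ is nonzero by Assumption~\ref{as:local}. Hence $|J(h)|>|J(0)|$ for all small $h\neq0$ of a suitable sign. The right side of \eqref{eq:limit} is strictly decreasing in $|J(h)|$, which completes the proof. \qed

\end{document}
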